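# Free-Energy Distances on Sampled Surfaces and the KPZ Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

EntroPath and related methods estimate geodesic distance by the negative logarithm of a weighted path count in a nearest-neighbour graph. We determine the law of the error on surfaces. Take $n$ uniform points on a closed surface, build the self-tuning $K$-nearest-neighbour affinity, and sum over paths of all depths with a geometric discount. After a multiple of the geodesic distance and an explicit offset are removed, the free energy is described, up to a polynomially small error in law, by the Kardar–Parisi–Zhang (KPZ) equation run along the geodesic. Gaussian curvature enters as a quadratic potential, and the noise strength has order $(n/K^5)^{1/8}$. There is therefore a transition at $K\asymp n^{1/5}$. Above it, the graph yields geodesic distance to within a vanishing fraction of one edge. In a polynomial window below it, the error along flat geodesics is asymptotically Tracy–Widom. The results hold for both the maximum entropy and the standard random walk.

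## 1 Introduction

**Motivation.** Several manifold-learning methods turn a diffusion kernel into a distance by taking its logarithm [1–4]. Rola's EntroPath [1] does this for the maximum entropy random walk (MERW) [5] and interprets the result as the free energy of a path ensemble. The hope is that pooling many paths averages out the accidents of sampling. The guarantee in [1] assumes spectral convergence and gives a limit with no rate, so it does not say whether this averaging takes place.

The free-energy interpretation suggests what to expect. Paths between distant vertices stay in a thin tube around the geodesic, and sampling noise rewards some parts of that tube over others. This resembles a directed polymer in a random medium, which in one transverse dimension is governed by the KPZ equation.

The usual proofs of such limits do not apply. Our paths backtrack and revisit vertices in a static medium. Their weights depend on the sample through order statistics, and the surface is curved.

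**Contributions.**

- We prove that the discounted free-energy dissimilarity is asymptotically described by the KPZ equation, jointly over several endpoints and at a polynomial rate (Theorem 4.1). No spectral assumption is made.
- We locate the transition between averaging and disorder at $K\asymp n^{1/5}$. We obtain the exact curvature correction above it and Tracy–Widom fluctuations below it (Corollary 4.2).
- We show that isotropy alone turns concentration of free energies into spreading of paths. This closes a bootstrap that needs neither a product form for the weights nor a time direction.

**Paper organisation.** Section 2 defines the dissimilarity and Section 3 the limiting equation. Section 4 states the results. Section 5 discusses related work and Section 6 concludes. The full proof is in Appendix A.

## 2 Free-Energy Dissimilarity

### 2.1 Setup and notation

Let $\mathcal M$ be a smooth closed connected surface of area one in a Euclidean space. Let $X_1,\dots,X_n$ be independent uniform points of $\mathcal M$, and let $\sigma_i$ be the distance from $X_i$ to its $K$-th nearest neighbour. For a smooth function $\kappa>0$, put
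$$A_{ij}=\kappa\Big(\frac{\|X_i-X_j\|}{\sqrt{\sigma_i\sigma_j}}\Big)\,\mathbf 1\{0<\|X_i-X_j\|\le\max(\sigma_i,\sigma_j)\},\qquad d_i=\sum_jA_{ij}.$$
The choice $\kappa(r)=e^{-r^2}$ is the affinity of [1], and $\kappa=1$ is the unweighted graph. Set
$$N=K/\pi,\qquad h=\sqrt{N/n},\qquad \bar\kappa=\int_{|z|\le1}\kappa(|z|)\,dz .$$
The neighbourhood radii are close to $h$. The degrees and $\lambda_{\max}(A)$ are close to $N\bar\kappa$.

### 2.2 Definition and basic constants

**Definition 2.1 (Discounted free-energy dissimilarity).** Fix $\theta\in(0,1)$ and one of the normalisations
$$P_{ij}=\frac{\theta A_{ij}}{N\bar\kappa}\quad\text{(MERW)},\qquad P_{ij}=\frac{\theta A_{ij}}{\sqrt{d_id_j}}\quad\text{(standard walk)}.$$
Define $D_{ij}=-\log\sum_{k\ge1}(P^k)_{ij}$. In the range of $K$ below, the series converges with probability tending to one.

**Remark 2.2 (Relation to EntroPath).** EntroPath uses $D^{(k)}_{ij}=-\log((A/\lambda_{\max})^k)_{ij}$. In the MERW case $D_{ij}=-\log\sum_k\hat\theta^ke^{-D^{(k)}_{ij}}$, where $\hat\theta=\theta\lambda_{\max}/(N\bar\kappa)=\theta+o(1)$. Thus $D$ is a soft minimum over depths, which lets each pair choose its own depth. For the standard walk, $D$ is the negative logarithm of symmetrised personalised PageRank, up to a constant.

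On $\mathbb R^2$ let $q(z)=\theta\kappa(|z|)\mathbf 1\{|z|\le1\}/\bar\kappa$, also written $q(|z|)$. Define $\alpha,c_*>0$ by
$$\int q(z)e^{\alpha z_1}dz=1,\qquad c_*=\int z_1q(z)e^{\alpha z_1}dz .$$

## 3 The KPZ Equation Along a Geodesic

Fix $x_*\ne y_*$ in $\mathcal M$, with $y_*$ outside the cut locus of $x_*$. They are joined by a unique minimising geodesic $\gamma:[0,\tau]\to\mathcal M$, which has no conjugate points. Here $\tau=d_{\mathcal M}(x_*,y_*)$. Let $R(t)$ be the Gaussian curvature at $\gamma(t)$, and let $\mathfrak j(s,\cdot)$ solve $\mathfrak j''+R\mathfrak j=0$ with value $0$ and derivative $1$ at $s$. Put
$$\mathsf k_{s,t}(a,b)=\frac{e^{-S_{s,t}(a,b)}}{\sqrt{2\pi\mathfrak j(s,t)}},\qquad S_{s,t}(a,b)=\min_{Y(s)=a,\,Y(t)=b}\frac12\int_s^t(\dot Y^2-RY^2).$$
These kernels satisfy the Chapman–Kolmogorov equation. Their bridges are Gaussian, with variance $\mathfrak j(s,u)\mathfrak j(u,t)/\mathfrak j(s,t)\asymp\min(u-s,t-u)$ at time $u$.

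Let $\xi$ be space-time white noise. Let $\mathcal Z^\beta_{s,t}(a,b)$ be the fundamental solution of
$$\partial_t\mathcal Z=\tfrac12\partial_b^2\mathcal Z+\tfrac12R(t)b^2\mathcal Z+\beta\mathcal Z\xi,$$
defined by its Wiener chaos series with kernel $\mathsf k$. After division by $\mathsf k_{s,t}(a,b)$, the $m$-th term has second moment at most $(C\beta^2\sqrt{t-s})^m/\sqrt{m!}$.

Equivalently, $\mathcal Z^\beta$ is the partition function of the continuum directed polymer [6] with the extra weight $\exp(\frac12\int RY^2)$. It is positive, satisfies Chapman–Kolmogorov, and is independent over disjoint time intervals. Its logarithm is the narrow-wedge solution of the KPZ equation with potential $\frac12R(t)b^2$.

## 4 Geodesic Approximation and Its Error Law

Move $x_*$ and $y_*$ normally to $\gamma$ by the signed distances $a\sqrt{h/\alpha}$ and $b\sqrt{h/\alpha}$. Write $D(a,b)$ for the dissimilarity between the sample points nearest to the two displaced points.

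**Theorem 4.1 (KPZ law of the free energy).** There is an absolute constant $c_0>0$ with the following property. Let $n^{1/5-c_0}\le K\le n^{1/2}$. There are deterministic numbers $\alpha_n\to\alpha$ and $\Sigma_n\to\Sigma\in(0,\infty)$, independent of $\mathcal M,x_*,y_*$, such that, with
$$m_n=\log\frac{c_*N}{\sqrt{\alpha h}},\qquad \beta_n^2=\frac{\Sigma_n^2\sqrt\alpha}{c_*^2N\sqrt h}\asymp\Big(\frac n{K^5}\Big)^{1/4},$$
we have
$$\boxed{\;D(a,b)\ \approx\ \frac{\alpha_n}{h}\,d_{\mathcal M}(x_*,y_*)+m_n-\log\mathcal Z^{\beta_n}_{0,\tau}(a,b)\quad\text{in law}.\;}$$
Precisely, put $\mathcal H_n=\alpha_n\tau/h+m_n-D$. For every $k$, all $a_i,b_i\in[-n^{c_0},n^{c_0}]$ and all $\Phi\in C_b^3(\mathbb R^k)$,
$$\Big|\mathbb E\Phi\big((\mathcal H_n(a_i,b_i))_{i\le k}\big)-\mathbb E\Phi\big((\log\mathcal Z^{\beta_n}_{0,\tau}(a_i,b_i))_{i\le k}\big)\Big|\le C\|\Phi\|_{C^3}\,n^{-c_0}.$$
The constant $C$ depends only on $\mathcal M,x_*,y_*,\kappa,\theta,k$.

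A formula for $\Sigma$ is given in Lemma A.12.

*Proof sketch.*

**Step 1** bounds the effect of one sample point by the density of paths near it.

**Step 2** shows, in flat space, that concentrated free energies force that density to be small. A bootstrap then gives concentration almost up to the critical length.

**Step 3** transfers this to the surface.

**Step 4** shows that the Green function is locally a plane wave. The undirected ensemble therefore factorises over independent slabs.

**Step 5** computes the mean and covariance of one slab.

**Step 6** exchanges the slabs, one at a time, for slabs of $\mathcal Z^{\beta_n}$. ∎

### 4.1 Geometric regimes of the dissimilarity

**Corollary 4.2.** In the setting of Theorem 4.1, write $D=D(0,0)$.

1. *Averaging regime.* If $K/n^{1/5}\to\infty$, then in probability
$$D-\alpha_n\tau/h-m_n\to\tfrac12\log\big(2\pi\mathfrak j(0,\tau)\big).$$
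2. *Critical regime.* If $K/n^{1/5}$ has a finite positive limit, then $\beta_n\to\beta\in(0,\infty)$ and $\mathcal H_n\to\log\mathcal Z^\beta_{0,\tau}$ in finite-dimensional distributions.
3. *Disordered regime.* If $K/n^{1/5}\to0$ and $R\equiv0$, put $T_n=\beta_n^4\tau$. Then
$$\frac{\alpha_n\tau/h+m_n+T_n/24-D}{(T_n/2)^{1/3}}$$
converges to the GUE Tracy–Widom law.

*Proof.* The first two parts follow from the $L^2$-continuity of the chaos series in $\beta$. When $R\equiv0$, scaling gives $\mathcal Z^\beta_{0,\tau}(0,0)=\beta^2\mathcal Z^1_{0,\beta^4\tau}(0,0)$ in law. Amir, Corwin and Quastel [7] prove that $(\log\mathcal Z^1_{0,T}(0,0)+T/24)/(T/2)^{1/3}$ converges to the GUE Tracy–Widom law as $T\to\infty$. Rescaling a test function by $(T_n/2)^{1/3}\ge1$ does not increase its $C^3$ norm, so the third part follows. ∎

**Remark 4.3 (Accuracy of the recovered distance).** At criticality, $h(D-m_n)/\alpha_n$ estimates $\tau$ with error of exact order $n^{-2/5}$. In the disordered regime its fluctuations have order $(nK)^{-1/3}$.

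In the averaging regime the curvature term does not depend on $\theta$. Subtracting the dissimilarities for two discounts therefore gives $\tau$ with error $o(h)$, even from the unweighted graph. The shortest-path hop count takes only $O(1/h)$ values, so no function of it achieves this for typical pairs.

## 5 Related Work

**Log-diffusion distances.** PHATE [2], HeatGeo [3], DTNE [4] and EntroPath [1] all use logarithms of diffusion kernels. Logarithms of discounted walk sums go back to Chebotarev [8]. Cheng and Wu [9] approximate the manifold diffusion semigroup by graph transition matrices. We need relative control of entries of size $e^{-c/h}$, which additive approximations cannot provide. The Jacobi field in Corollary 4.2 is the one familiar from continuum heat-kernel asymptotics [10].

**Distances in random geometric graphs.** Approximation and reconstruction bounds for several graph models appear in [11–14]. They bound errors without identifying their law. KPZ behaviour of spatial networks and random planar metrics has been studied numerically [15, 16].

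**KPZ limits.** The KPZ equation arises from directed polymers [17] and from walks in weak time-dependent environments [18]. Quadratic potentials are considered in [19]. Ornstein–Zernike theory and the effect of disorder for undirected lattice polymers are developed in [20, 21].

The closest result is that of Quastel, Ramírez and Virág [22]. They obtain the KPZ equation far from the origin for the planar heat equation with a Wick-ordered white-noise potential. Wick ordering gives that model an exact mean and a martingale structure, neither of which is available for a nearest-neighbour graph. We know of no earlier KPZ or Tracy–Widom limit for walk sums on such a graph.

**Borrowed ideas.** Moment matching for polymers in intermediate disorder follows Krishnan and Quastel [23]. The use of isotropy is in the spirit of Howard and Newman [24], and the continuity argument is modelled on proofs of local laws for random matrices [25].

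## 6 Conclusion

On a surface, a path ensemble averages out sampling noise when $K\gg n^{1/5}$ and stops doing so at $K\asymp n^{1/5}$. The crossover is the KPZ equation, and the surface enters it only through the length of the geodesic and the curvature along it. Replacing MERW by the standard walk changes only constants.

**Limitations and future work.** The theorem concerns the discounted sum under uniform sampling. It does not cover a single fixed depth or a varying density. The constant $\alpha_n$ is defined by a flat reference model and has no closed form. The exponent $c_0$ is very small, and Tracy–Widom fluctuations at bounded $K$ remain open.

# Appendix

## A Proof of Theorem 4.1

**Units and scales.** Dilate $\mathcal M$ by $L=1/h$, and write $|xy|$ for geodesic distance in the new units. Until the last paragraph, the sample $\omega$ is a Poisson process of intensity $N$. We also build the graph on the flat torus $\mathbb T$ of side $n$, using the same intensity and intrinsic distances. Put
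$$\ell=n^{c_0},\qquad B=\ell^{14},\qquad L_1=L\ell^{-12},\qquad \eta=n^{-1/1000},\qquad r_0=n^{1/200}.$$
For large $n$ we have $n^{1/4}\le L\le n^{1/2}$ and $\sqrt L/K\le\ell^2$.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le C\ell^{C'}Y$ with $C'$ absolute. We choose $c_0$ last, so small that each such power of $\ell$ is below $\eta^{-1/100}$. Constants in $L^p$ bounds may depend on $p$. *Negligible* means smaller than every power of $n$, relative to the quantity being estimated. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability, uniformly in the parameters.

**Regular samples.** Fix a partition into cells of diameter at most $K^{-1/4}$ and area $\asymp K^{-1/2}$. Let $\delta_0=K^{-1/5}$. A sample is *regular* if:

- each cell contains $1\pm\delta_0$ times its expected number of points;
- each annulus $\{z:r\le\|z-x\|\le r+\ell/K\}$ with $r\in[\frac12,2]$ contains a point.

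By Chernoff's bound and a net argument, w.o.p. the sample is regular and stays so after any one point is added or deleted.

In a regular sample $\sigma_u=1+O(\delta_0)$ and $NP_{uv}\le C\mathbf 1\{|uv|\le2\}$. For $u\neq v$ we have $NP_{uv}=q(|uv|)+O(\delta_0)$, unless $|uv|=1+O(\delta_0)$. The row sums of $P$ are at most some fixed $\theta_1<1$.

Define $G=(I-P)^{-1}$, $\Gamma=G-I$, $\chi_x(u)=q(|xu|)$, and
$$g_x=G\chi_x,\qquad Z(x,y)=N^{-1}\langle\chi_x,g_y\rangle,\qquad \mu_{xy}(z)=\frac{Z(x,z)Z(z,y)}{Z(x,y)} .$$
On irregular samples set $Z=1$, and set all other functionals to zero.

**Concentration.** For a bounded functional $U$, let
$$\mathcal E^+(U)=\sum_{z\in\omega}(U(\omega)-U(\omega-z))_+^2+N\int(U(\omega)-U(\omega+z))_+^2\,dz.$$
We use the Poisson Poincaré inequality and the Poisson form [27] of [26, Theorem 2]. For $p\ge2$,
$$\operatorname{Var}U\le\mathbb E\mathcal E^+(U)=N\!\int\!\mathbb E(U(\omega+z)-U(\omega))^2dz,\qquad \|(U-\mathbb EU)_+\|_p\le C\|\mathcal E^+(U)\|_{p/2}^{1/2}.\tag{A.1}$$
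Our functionals are polynomially bounded, so it suffices to bound $\mathcal E^+$ w.o.p.

### A.1 Step 1: Potential theory on a regular sample

**Lemma A.1.** The following hold in a regular sample.

(a) $Z(x,y)\asymp g_x(v)\asymp N\Gamma_{uv}$ whenever $|xu|,|yv|=O(1)$. Moreover $e^{-C(1+|xy|)}\le Z(x,y)\le Ce^{-c|xy|}$.

(b) If $|xz|\ge r$, then $Z(x,z)\le C\sup_{|xz'|=r}Z(x,z')$.

(c) If $Z(x,\cdot)$ varies by a bounded factor on a set $E$, then $\int_E\mu_{xy}\le C$. In particular, $\mu_{xy}\le C$.

(d) Paths that visit a vertex $v$ contribute at most $CZ(x,v)Z(v,y)$ to $Z(x,y)$.

*Proof.* (a) If $|vv'|=O(1)$, then $P_{v\cdot}\le C(P^m)_{v'\cdot}$ for a bounded $m$. Multiplying by $G$ gives $\Gamma_{v\cdot}\le C\Gamma_{v'\cdot}$. Also $N\Gamma_{uv}\ge c$ at bounded distances, which absorbs the identity term in $G$. This proves the comparisons, and chaining them gives the lower bound. The upper bound follows from $N(P^k)_{uv}\le C\theta_1^k\mathbf 1\{|uv|\le2k\}$.

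(b) For $r\ge3$ we have $g_x=Pg_x$ on $\{v:|xv|\ge r\}$. Since the row sums are below one, the maximum over this set is attained where $|xv|\le r+2$. Now use (a), which also covers $r<3$.

(c) Let $S$ be the set of vertices within distance $1$ of $E$, and let $\varphi=G(\mathbf 1_Sg_x)$. On $S$ we have $\varphi\le\max_Sg_x/(1-\theta_1)\le Cg_x$. Off $S$ we have $\varphi=P\varphi$ and $g_x\ge Pg_x$. Hence $\varphi-Cg_x$ has no positive maximum. Pairing $\varphi\le Cg_x$ with $\chi_y$ gives $\sum_Sg_xg_y\le CNZ(x,y)$. Use (a).

(d) The contribution is at most $N^{-1}g_x(v)g_y(v)$. ∎

**Lemma A.2 (Influence of one point).** Suppose two regular samples differ by one point $z$. Then $P'-P$ is supported within distance $10$ of $z$, and
$$\sum_{u,v}|P'_{uv}-P_{uv}|\le C\ell,\qquad |\log Z'(x,y)-\log Z(x,y)|\le\frac{C\ell}K\mu_{xy}(z).$$

*Proof.* Suppose $z$ is added. It has $O(K)$ edges. Each of $O(K)$ nearby vertices loses at most one of its $K$ nearest neighbours, and its bandwidth changes by $O(\ell/K)$. Thus $\sum|A'-A|\le CK\ell$. The same bound holds for the total change in degrees, which gives the first claim in both normalisations.

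Regard $z$ as an isolated vertex of the old graph, with $g_x(z)=\chi_x(z)$. The resolvent identity gives
$$N(Z'-Z)(x,y)=\chi_x(z)\chi_y(z)+\langle g_x,(P'-P)g_y'\rangle .\tag{A.2}$$
The right side is $O(\ell Z(x,z)Z'(z,y))$. Since $\mu\le C$, the number $s=\sup Z'/Z$ satisfies $s\le1+Cs\ell/K$. Hence $s\le2$, and the second claim follows. Since $Z\asymp Z'$, it also holds for deletion. ∎

### A.2 Step 2: Isotropy spreads the paths

This step takes place on $\mathbb T$. For $|xy|\le L$, paths that travel a distance $n/10$ are negligible. Up to negligible errors, the law of $Z(x,y)$ therefore depends only on $|xy|$.

**Lemma A.3 (Spreading).** Let the sample be regular and let $r=|xy|\le8L_1$. Suppose that $Z(x,\cdot)$ and $Z(y,\cdot)$ vary by a bounded factor on each circle of radius at most $r$ about $x$ and $y$ respectively. For integers $0\le j\le r$, put $E_j=\{j\le|xz|<j+1\}$ and $j_*=1+\min(j,r-j)$. Then
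$$\int_{E_j}\mu_{xy}\le C,\quad \sup_{E_j}\mu_{xy}\le Cj_*^{-1/2},\quad \int\mu_{xy}\le C(1+r),\quad\int\mu_{xy}^2\le C\sqrt{1+r}.\tag{A.3}$$

*Proof.* The first bound is Lemma A.1(c). Let $z_j$ be the point of $[x,y]$ at distance $j$ from $x$. On the perpendicular segment of length $\sqrt{j_*}$ through $z_j$, the distances to $x$ and $y$ change by $O(1)$. Hence $\mu_{xy}\asymp\mu_{xy}(z_j)$ on its unit neighbourhood. This neighbourhood meets boundedly many annuli, so $\mu_{xy}(z_j)\le Cj_*^{-1/2}$.

Every $z\in E_j$ has $|zy|\ge|z_jy|-1$. Lemma A.1(b) then gives $\mu_{xy}(z)\le C\mu_{xy}(z_j)$. For $|xz|\ge r$ it gives $\mu_{xy}(z)\le CZ(z,y)\le Ce^{-c|zy|}$. Summing over $j$ finishes the proof. ∎

Let $F(r)$ be the lower median of $\log Z(0,re_1)$. By Lemma A.1(a), $F$ changes by $O(1)$ on unit intervals.

**Proposition A.4 (Bootstrap).** W.o.p., $Z(x,y)\asymp e^{F(|xy|)}$ and (A.3) hold for all $|xy|\le8L_1$. For each such pair,
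$$\|\log Z(x,y)-\mathbb E\log Z(x,y)\|_p\le C\ell^2\big((1+|xy|)/L\big)^{1/4}.$$

*Proof.* Fix a unit net. Let $Y_r$ be the maximum of the variables $X=\pm(\log Z(x,y)-F(|xy|))$ over net pairs with $|xy|\le r$. By Lemma A.1(a), there is a constant $C_1$ such that $Y_{10}\le C_1$ always, and $Y_r\le1$ implies $Y_{r+1}\le C_1$.

We claim that $\mathbb P(Y_r\le C_1)\ge\frac34$ implies $Y_r\le1$ w.o.p., uniformly in $r\le8L_1$. Fix one of the variables $X$ and set
$$U=\min\{2,\max(X,Y_r-C_1)\}.$$
Suppose that a one-point change between regular samples decreases $U$. The changed sample then has $Y_r<C_1+2$, so the original has $Y_r\le C_1+3$ by Lemma A.2. Lemma A.3 therefore applies to the original sample.

The decrease is at most the change of $\log Z$ at the pair attaining the maximum in $U$, and this pair does not depend on the changed point. Consequently, w.o.p.,
$$\mathcal E^+(U)\le C\ell^2\sqrt{L_1}/K\le C\ell^{-2}.$$
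Since $\mathbb P(U\le1/n)\ge\frac15$, the variance bound in (A.1) gives $\mathbb EU\le C/\ell$. The moment bound gives $\mathbb P(X>1)\le C_p\ell^{-p}$ for every $p$. A union bound proves the claim.

Induction on $r$, with Lemmas A.1(a) and A.3, proves the first assertion. The second follows by applying (A.1) to $\pm\log Z(x,y)$. ∎

From now on, when we take moments of $Z(x,y)$ we truncate it at a large constant times $e^{F(|xy|)}$. Put $f(r)=\mathbb EZ(0,re_1)\asymp e^{F(r)}$. Define $\alpha_n$ by requiring $H(L_1)=0$, where
$$H(r)=\log\big(c_*\sqrt{2\pi r/\alpha}\,f(r)\big)+\alpha_nr .$$
Lemma A.1(a) gives $\alpha_n\asymp1$.

We use the following *additivity fact* twice. Let $\varphi$ be bounded on $[r_-,mL_1]$, where $r_-\le L_1$ and $m\in\{4,8\}$. If $|\varphi(L_1)|\le\epsilon$ and $|\varphi(r+r')-\varphi(r)-\varphi(r')|\le\epsilon$ throughout, then $s=\sup|\varphi|\le C\epsilon$. Indeed, doubling gives $|\varphi|\le(s+\epsilon)/2$ on $[r_-,mL_1/2]$, and the remaining points are reached by adding multiples of $L_1$.

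The bound $\mu\le C$ gives $f(r)f(r')\le Cf(r+r')$. Splitting paths where they cross a circle of radius $r$, and using Lemma A.1(b,d), gives $f(r+r')\le n^Cf(r)f(r')$. Hence
$$|\log f(r)+\alpha_nr|\le C\log n\qquad(0\le r\le8L_1).\tag{A.4}$$

### A.3 Step 3: From the plane to the surface

In Fermi coordinates along a geodesic, the metric is $E^2dt^2+ds^2$, where $E=1-\frac12h^2R(ht)s^2+O(h^3|s|^3)$ and $R$ is the curvature along that geodesic. Replace $s$ by $w=\int_0^sE$. The resulting *chart* $(t,w)$ preserves area and distorts lengths by a factor $1+O(h^2w^2)$. At bounded distances, chords and geodesics differ by $O(h^2)$.

A chart lets us couple the samples on $\mathcal M$ and $\mathbb T$ so that they coincide inside it. We mark torus quantities by $\flat$. We write $Z_Q$ for the contribution of the paths that stay in $Q$.

**Lemma A.5 (Comparison).** Let $Q$ be a chart rectangle with sides at least $1$ and diameter $r\le8L_1$. Suppose that, within distance $10$ of $Q$, chord and geodesic distances below $10$ agree with Euclidean ones up to $\delta$, where $\delta r\le1/\ell$. For fixed $x,y\in Q$, w.o.p.
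$$|Z_Q(x,y)-Z_Q^\flat(x,y)|\le\Xi\,f(|x-y|),$$
where $\Xi\ge0$, $\mathbb E\Xi\le C\delta r$ and $\|\Xi\|_p\le C\delta r+C\ell^2(r/L)^{1/4}$. In particular $\Xi=o(1)$ w.o.p.

*Proof.* We have $|\sigma_u-\sigma_u^\flat|\le\delta$. A vertex that is among the $K$ nearest neighbours of $u$ only on $\mathcal M$ lies at flat distance in $(\sigma_u^\flat,\sigma_u^\flat+2\delta]$. The expected number of such vertices is $O(K\delta)$, and the two neighbour lists have equal size. Weights of common edges differ by $O(\delta)$. Thus $\sum_{u,v}|P_{uv}-P^\flat_{uv}|$, with $u$ restricted to a unit square, has mean $O(K\delta)$.

For $z$ in a $\frac12$-net of $Q$ containing $x$, put
$$\Xi_z=\frac1N\sum_{u,v\in Q}\frac{f(|z-u|)f(|u-y|)}{f(|z-y|)}\,|P_{uv}-P_{uv}^\flat|+\frac{\|\chi_z-\chi_z^\flat\|_1+\|\chi_y-\chi_y^\flat\|_1}N .$$
By Proposition A.4, the ratio of values of $f$ obeys the integral bounds in (A.3). The first of these bounds $\mathbb E\Xi_z$. The second, with Lemma A.2 and (A.1), bounds $\|\Xi_z\|_p$. Both bounds are as claimed for $\Xi$.

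Let $\varphi=(I-P|_Q)^{-1}\chi_y$ and $s=\max_v\varphi(v)/f(|v-y|)$. The resolvent identity gives
$$|Z_Q(z,y)-Z_Q^\flat(z,y)|\le C(1+s)\,\Xi_z\,f(|z-y|).$$
On the other hand, $\varphi=\chi_y+P|_Q\varphi$ gives $\varphi(v)\le\chi_y(v)+C\sum_{|z-v|\le3}Z_Q(z,y)$. Therefore $s\le C+o(1)s$ w.o.p., so $s\le C$. Take $\Xi=C\Xi_x$. ∎

Call $|xz|+|zy|-|xy|$ the *excess* of $z$ for the pair $x,y$.

**Proposition A.6 (Uniform bound).** On $\mathcal M$, w.o.p., $Z(x,y)\asymp f(|xy|)$ for all $|xy|\le L_1$, and
$$\big|\log Z(x,y)+\alpha_n|xy|\big|\le\ell^{13}\quad\text{for all }x,y.\tag{A.5}$$
The bound (A.5) also holds on $\mathbb T$ for $|xy|\le L$.

*Proof.* For $|xy|\le L_1$, use the chart along the geodesic from $x$ to $y$. Let $Q$ extend $\ell\sqrt{L_1}$ beyond this segment on all sides. It contains all points of excess at most $\ell$ in both geometries, and $\delta r\le C\ell^2(L_1/L)^2$. On $\mathbb T$, paths leaving $Q$ are negligible by (A.4) and Lemma A.1(d). Lemma A.5 thus gives $Z_Q(x,y)\asymp f(|xy|)$ for all such pairs in a net, w.o.p.

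It remains to control the paths that leave $Q$ on $\mathcal M$. Put $b(r)=\sup_{|xy|\le r}(\log Z(x,y)+\alpha_n|xy|)$. Splitting at a circle gives
$$b(2r)\le2b(r)+C\log n.$$
For $|xy|\le\ell$, paths leaving $Q$ are negligible by Lemma A.1(a,d). Hence $b(\ell)\le C_2\log n$, with $C_2$ determined by (A.4).

Suppose $b(r)\le C_2\log n$ for some $r\ge\ell$. Then $b(4r)=O(\log n)$. If $|xy|\le\min(2r,L_1)$, a path leaving $Q$ has a first vertex of excess above $\ell$, and this vertex is within $4r$ of both endpoints. Such paths contribute at most $n^Ce^{-\alpha_n(|xy|+\ell)}$, which is negligible. So $Z\asymp f$ for these pairs, and $b(\min(2r,L_1))\le C_2\log n$ with the same constant. Induction proves the first claim.

Further doubling gives the upper bound $C(L/L_1)\log n$ in (A.5). Applying $\mu\le C$ at $O(L/L_1)$ points of a geodesic gives the lower bound. Both steps also apply on $\mathbb T$. ∎

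By (A.5), points of excess above $B$ have negligible $\mu_{xy}$, and paths through them are negligible. We use this freely below.

### A.4 Step 4: Plane waves and factorisation

**Lemma A.7 (Short range).** There is a constant $c'>0$ such that, in a regular sample, for $r_0/2\le|uv|\le2r_0$,
$$N\Gamma_{uv}=c'|uv|^{-1/2}e^{-\alpha|uv|}(1+O(1/r_0)).$$
With (A.4), this gives $|\alpha_n-\alpha|\le\eta^2$.

*Proof.* Use normal coordinates, whose distortion at this scale is $o(\delta_0/r_0)$. Let $e$ be the direction of $v-u$. Tilt $P_{u'v'}$ by $e^{\alpha\langle e,v'-u'\rangle}$ and $q(z)$ by $e^{\alpha\langle e,z\rangle}$. Then $\tilde q$ is a probability density of bounded variation, and its convolution powers of order at least two are uniformly bounded and Lipschitz.

By regularity, $\tilde P$ has row sums $1+O(\delta_0)$, and it acts on bounded Lipschitz functions as $\tilde q$ does, up to $O(\delta_0)$. Induction from $k=2$ gives
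$$N(\tilde P^k)_{uv}=\tilde q^{*k}(v-u)+O(k\delta_0)\qquad(2\le k\le Cr_0).$$
Longer paths are negligible if $C$ is large. Thus $N\Gamma_{uv}=\sum_{k\ge2}q^{*k}(v-u)+O(r_0^2\delta_0e^{-\alpha|uv|})$.

The series has Fourier transform $\hat q^2/(1-\hat q)$, and $\hat q(\lambda)$ is an entire function of $\lambda\cdot\lambda$. In the tube $|\operatorname{Im}\lambda|\le\alpha$, it equals $1$ only when $\operatorname{Re}\lambda=0$ and $|\operatorname{Im}\lambda|=\alpha$. This zero of $1-\hat q$ is simple in $\lambda\cdot\lambda$ because $c_*>0$. Also $\hat q\to0$ as $\operatorname{Re}\lambda\to\infty$.

For a suitable $c''>0$, the function $(1-\hat q)^{-1}-c''(\lambda\cdot\lambda+\alpha^2)^{-1}$ is therefore bounded and analytic in a slightly wider tube. Since $\hat q^2$ is integrable on each shifted plane, a contour shift gives
$$\sum_{k\ge2}q^{*k}(z)=\frac{c''}{2\pi}\,\big(q*q*\mathrm K_0(\alpha|\cdot|)\big)(z)+O(e^{-(\alpha+c)|z|}),$$
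where $\mathrm K_0$ is the modified Bessel function. For $|z|>2$ the convolution equals $\mathrm K_0(\alpha|z|)$, by the mean-value property of $\Delta-\alpha^2$ and the definition of $\alpha$. The asymptotics of $\mathrm K_0$ finish the proof. ∎

Since $P$ is symmetric, every vertex set $S$ satisfies Green's identity
$$\sum_{u\in S}\big[\psi\,(I-P)\varphi-\varphi\,(I-P)\psi\big](u)=\sum_{u\in S,\,v\notin S}P_{uv}\big[\varphi(u)\psi(v)-\varphi(v)\psi(u)\big].\tag{A.6}$$
Say that $z$ is *reached from $x$ in direction $e$*, a unit vector, if $|xz|\ge3r_0$ and $\big||xz'|-|xz|-\langle e,z'-z\rangle\big|\le1$ whenever $|zz'|\le2r_0$. The next two lemmas are deterministic consequences of regularity and (A.5).

**Lemma A.8 (Plane waves).** If $z$ is reached from $x$ in direction $e$, then every vertex $u$ within distance $10$ of $z$ satisfies
$$g_x(u)=Z(x,z)e^{-\alpha\langle e,u-z\rangle}(1+O(\eta^2)).$$
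For a vertex $i$ within distance $1$ of $x$, the same holds for $N\Gamma_{iu}$, with $g_z(i)$ in place of $Z(x,z)$.

*Proof.* Apply (A.6) to the disc of radius $r_0$ about $z$, with $\varphi=G_{u\cdot}$ and $\psi=g_x$. This writes $g_x(u)=\sum_vc_v\Gamma_{uv}$, where $v$ is within distance $2$ of the circle. The coefficients do not depend on $u$ and satisfy $|c_v|\le Cg_x(v)$. By Lemmas A.7 and A.1(c), $\sum_v|c_v|\Gamma_{uv}\le Cg_x(u)$.

Only vertices $v$ of excess at most $B$ for $x,z$ matter. For these, $v-z$ makes an angle $O(\sqrt{B/r_0})=O(\eta^2)$ with $-e$. By Lemma A.7, $\Gamma_{uv}e^{\alpha\langle e,u-z\rangle}$ is then independent of $u$ up to a factor $1+O(\eta^2)$. The same follows for $g_x(u)e^{\alpha\langle e,u-z\rangle}$. Pairing with $\chi_z$ identifies the constant, since $\int q(z')e^{-\alpha\langle e,z'\rangle}dz'=1$. The proof for $\Gamma_{i\cdot}$ is identical. ∎

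**Lemma A.9 (Factorisation).** Let $x,y$ lie on opposite sides of a line $\{t=t_0\}$ in a chart rectangle, with $x$ on the left. Suppose that the boundary of the rectangle has excess above $B$. Suppose also that each point of the line with excess at most $B$ is reached from $x$ in direction $e_1$ and from $y$ in direction $-e_1$. Then, with $z_w=(t_0,w)$,
$$Z(x,y)=(1+O(\eta^2))\,c_*\sum_{w\in\mathbb Z}Z(x,z_w)Z(z_w,y),$$
where the sum runs over the points of the line in the rectangle.

*Proof.* Apply (A.6) to the left part of the rectangle, with $\varphi=g_x$ and $\psi=g_y$. The left side is $NZ(x,y)$. Near a point $z_w$ of excess at most $B$, Lemma A.8 makes the bracket on the right equal to
$$Z(x,z_w)Z(z_w,y)\big[2\sinh(\alpha(v-u)_1)+O(\eta^2)\big].$$
Sum $2P_{uv}\sinh(\alpha(v-u)_1)$ over crossing edges with $u$ in a horizontal strip of unit width. By regularity, the result is
$$N\int_{z_1>0}2z_1\sinh(\alpha z_1)q(z)\,dz+O(N\eta^2)=N(c_*+O(\eta^2)).$$
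All remaining terms are negligible. ∎

Now fix the chart along $\gamma$, a rectangle with sides of order $L$ that contains $\gamma$ in its interior. Put
$$J=\lceil1/\eta\rceil,\qquad \Delta=\tau/J,\qquad\rho=\Delta L .$$
Call a pair $x=(t,w)$, $y=(t+r,w')$ *admissible* if $\sqrt L\le r\le4L_1$ and $|w-w'|\le B\sqrt r$. On $\mathcal M$ we also require $r=\rho$ and $|w|,|w'|\le B\sqrt L$.

**Lemma A.10 (Independence of slabs).** For an admissible pair there is a variable $\tilde Z\in[0,Cf(|xy|)]$ that depends only on the sample in
$$Q_{xy}=(t,t+r)\times[w-2B\sqrt r,\,w+2B\sqrt r]$$
and satisfies $Z(x,y)=\tilde Z\,(1+O(\eta^2))$ w.o.p.

*Proof.* Let $\tilde Z$ be the conditional expectation of the truncated $Z(x,y)$ given the sample in $Q_{xy}$. Points within distance $10$ of the set of excess at most $B$ lie in $Q_{xy}$ or in the discs of radius $CB$ about $x$ and $y$.

Resample first the parts of these discs outside $Q_{xy}$. By Lemma A.2 and (A.1), applied conditionally, $\log Z$ changes by $O_\prec(K^{-1/2})$ w.o.p. Then resample everything else outside $Q_{xy}$, which has a negligible effect. Averaging over the new points proves the claim. ∎

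### A.5 Step 5: Mean and covariance of one slab

**Lemma A.11 (Mean).** For $\sqrt L\le r\le4L_1$,
$$f(r)=c_*^{-1}\sqrt{\alpha/(2\pi r)}\;e^{-\alpha_nr}\,(1+O_\prec(\eta^2)).$$

*Proof.* Lemma A.8 on $\mathbb T$ gives $f(r+s)=f(r)e^{-\alpha s}(1+O(\eta^2))$ for $0\le s\le1$. Iterating gives the same with error $O_\prec(\eta^2)$ for $s\le CB$.

Take expectations in Lemma A.9 for $x=(-r,0)$, $y=(r',0)$ and $t_0=0$. By Lemma A.10, the two factors may be replaced by independent ones. Summing the Gaussian in $w$ gives
$$f(r+r')=(1+O_\prec(\eta^2))\,c_*f(r)f(r')\sqrt{\frac{2\pi rr'}{\alpha(r+r')}} .$$
So $H$ is additive up to $O_\prec(\eta^2)$. Since $H(L_1)=0$, the additivity fact applies. ∎

On $\mathbb T$, define the effective potential and its averages by
$$V_u=\sum_vP_{uv}e^{\alpha(v-u)_1}-1,\qquad\mathcal V(\phi)=N^{-1}\sum_u\phi(u)V_u .$$
Outside a negligible event, $V_u$ depends only on points within distance $10$ of $u$. Up to negligible errors, the stationary random measure $\mathcal V$ thus has a covariance measure $N^{-1}\mathsf c_n$ of bounded support. Set $\Sigma_n^2=\mathsf c_n(\mathbb R^2)$.

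**Lemma A.12 (Noise strength).** The measures $\mathsf c_n$ have bounded total variation, and
$$\Sigma_n^2\to\Sigma^2=\Big(\frac{\alpha c_*}2\Big)^2+\int\operatorname{Cov}(U(0),U(x))\,dx>0 .$$
Here
$$U(x)=\frac{q(1)}{4\pi}\int_{S^1}\big(e^{\alpha e\cdot e_1}-\iota/\theta\big)\,|W(x)-W(x+e)|\,de,$$
$W(x)$ is planar white noise integrated over the unit disc about $x$, and $\iota$ is $0$ for MERW and $1$ for the standard walk.

*Proof.* By the Mecke formula, $\mathsf c_n$ has an atom $\mathbb EV_0^2$ at the origin and density $N[\mathbb E(V_0V_x)-(\mathbb EV_0)^2]$. In each expectation, the points named are inserted into the sample.

The process $\xi_N=N^{-1/2}(\omega-N\,dz)$ converges to white noise, uniformly over discs in a bounded region and over translates of $q(z)e^{\alpha z_1}$ there. Its supremum over these classes is bounded in every $L^p$. These are the Donsker theorem and maximal inequality for VC classes [28]. The supremum controls $\sqrt N|\sigma_u-1|$ and $\sqrt N|V_0|$. This gives bounded total variation and the uniform integrability needed below.

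In particular, $\sqrt N(\sigma_u-1)$ converges locally uniformly to $-W(u)/(2\pi)$. Write
$$\max(\sigma_u,\sigma_v)=\tfrac12(\sigma_u+\sigma_v)+\tfrac12|\sigma_u-\sigma_v|.$$
The shell $|v-x|=1+O(N^{-1/2})$ contains of order $\sqrt N$ points, which equidistribute in angle and rescaled radius. A first-order expansion therefore shows that $\sqrt NV_x$ converges in finite-dimensional distributions to the sum of two fields.

The first field is linear in the white noise. The integral of its kernel is the response to a constant change of intensity. Multiplying the intensity by $1+\epsilon$ shrinks the graph by the factor $1-\epsilon/2+O(\epsilon^2)$, so this integral is $-\alpha c_*/2$.

The second field comes from $|\sigma_u-\sigma_v|$. For MERW it is $U$. For the standard walk, half of the term containing $\iota$ is additionally averaged against the probability density $q(z)e^{\alpha z_1}$, which does not change the integrated covariance.

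The two fields are respectively odd and even in the noise, hence uncorrelated. Integrated covariances are nonnegative, so $\Sigma>0$. ∎

For an admissible pair with $r=\rho$, let $c_*\phi_{xy}(t,\cdot)$ be the density at time $t$ of the Brownian bridge from $x$ to $y$ with variance $1/\alpha$ per unit time.

**Lemma A.13 (One slab on the surface).** For admissible pairs on $\mathcal M$ in the same slab, put $\zeta_{xy}=\tilde Z/\mathbb E\tilde Z-1$. Then
$$\mathbb E\tilde Z=f(|xy|)(1+O_\prec(\eta^2)),\qquad\|\zeta_{xy}\|_p\prec\eta^{1/4},$$
$$\operatorname{Cov}(\zeta_{xy},\zeta_{x'y'})=\frac{\Sigma_n^2}N\int\phi_{xy}\phi_{x'y'}+O_\prec(\eta^{3/4}).$$

*Proof.* We first work on $\mathbb T$, where the moment bound is Proposition A.4. Let $t_*$ be the distance to the nearer side of the slab. Let $E$ consist of the slab points with $t_*\ge\sqrt L$ that lie within $B\sqrt{t_*}$ of $[x,y]$. Put $\phi=\phi_{xy}\mathbf 1_E$.

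For $z\in E$, Proposition A.4 and Lemma A.11 give $\mu_{xy}(z)=\phi(z)(1+O_\prec(\eta^{1/4}))$ w.o.p. Also, $\phi_{xy}$ varies by a factor $1+O(\eta^2)$ over bounded distances there.

Add a point $z\in E$ at distance more than $10$ from $\partial E$. Apply Lemma A.8 to $g_x$ and $g_y'$ in (A.2), noting that $g_x(z)=0$. This gives
$$\log Z'-\log Z=\frac{\phi(z)}N\Big[\sum_{u\ne z}(V_u'-V_u)+O_\prec(\eta^{1/4})\Big].$$
Since $V_z'=O(\delta_0)$, the change of $\mathcal V(\phi)$ has the same expansion.

For the remaining $z$ we use Lemma A.2. Over these points, the integrals of $\mu_{xy}^2$ and $\phi_{xy}^2$ are $O(L^{1/4})$, by (A.3) and the excess bound. The Poincaré inequality now gives
$$\operatorname{Var}\big(\log Z-\mathcal V(\phi)\big)\prec\frac{\eta^{1/2}\sqrt\rho+L^{1/4}}K\prec\eta .$$
Expanding the exponential, we get $Z/f-1=\mathcal V(\phi)-\mathbb E\mathcal V(\phi)+O_\prec(\eta^{1/2})$ in $L^2$. Lemma A.12 and the slow variation of $\phi$ give the covariance formula on $\mathbb T$.

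To pass to $\mathcal M$, apply Lemma A.5 twice, on rectangles of diameter $O(\rho)$ that contain the points of excess at most $B$.

- In the chart along the geodesic from $x$ to $y$, we have $\delta\prec h^2\rho$, so $\delta\rho\prec\eta^2$. This gives the mean.
- In the common chart along $\gamma$, we have $\delta\prec h$, so $\delta\rho\prec\eta$. Then $\|\Xi\|_p\prec\eta^{1/4}$, and $\|\Xi\|_2^2\prec\eta$ because $\Xi\le1$ w.o.p. This transfers the moments and covariances.

Lemma A.10 allows us to replace $Z$ by $\tilde Z$. ∎

### A.6 Step 6: Exchanging the slabs

Write $\mathsf k_j=\mathsf k_{(j-1)\Delta,j\Delta}$. A *slab noise* is a sequence $\zeta_1,\dots,\zeta_J$ of independent random fields on $\mathbb R^2$ with these properties:

- each $\zeta_j$ is centred, at least $-1$, and zero outside a bounded set;
- $\|\zeta_j(a,b)\|_p\prec\eta^{1/4}$ for every $p$, uniformly in $a,b$;
- $\zeta_j$ has range of dependence $O_\prec(\sqrt\Delta)$ in its first variable.

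Let $\mathcal Z[\zeta]$ be the composition of the kernels $\mathsf k_j(1+\zeta_j)$.

**Lemma A.14 (Exchange).** Let $\zeta,\zeta'$ be slab noises whose covariances agree up to $O_\prec(\eta^{3/4})$. For any $k$ pairs of endpoints,
$$|\mathbb E\Phi(\log\mathcal Z[\zeta])-\mathbb E\Phi(\log\mathcal Z[\zeta'])|\prec\|\Phi\|_{C^3}\,\eta^{1/8}.$$

*Proof.* Partition $\mathbb R$ into intervals $\mathcal I$ of length $\sqrt\Delta$. For a finite measure $\nu$ on $\mathbb R^2$, put $\mathcal O(\nu)=\sum_{\mathcal I}\nu(\mathcal I\times\mathbb R)^2$. Split the intervals into $O_\prec(1)$ families, within each of which the noise is independent. The Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\Big\|\int\zeta_j\,d\nu\Big\|_p^2\prec\eta^{1/2}\mathcal O(\nu).\tag{A.7}$$

*Short products.* Let $m=\lceil\eta^{-3/4}\rceil$. Let $\Lambda$ be an entry of a product of at most $2m+1$ consecutive kernels, divided by its mean. Let $s<\infty$ be the supremum of $\|\Lambda\|_p$ over all such entries. Revealing the slabs in order writes $\Lambda-1$ as a sum of martingale differences. Each is an integral of $\zeta_j$ against a two-time bridge marginal, weighted by an earlier ratio of the same kind.

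The values of $\mathcal O$ for these marginals sum to $O(\sqrt m)$. Burkholder's inequality and (A.7) give $\|\Lambda-1\|_p^2\prec\eta^{1/2}\sqrt m\,s^2$. Hence $s\le2$ and $\|\Lambda-1\|_p\prec\eta^{1/16}$.

*Spreading.* Take $\zeta$ and $\zeta'$ independent. Use $\zeta'$ before slab $j$, no noise in slab $j$, and $\zeta$ after it. For given endpoints, let $\nu_j$ be the law of the $j$-th step under the resulting normalised path measure. We claim that
$$\mathbb E\mathcal O(\nu_j)\le C\min(m,j,J-j+1)^{-1/2}.\tag{A.8}$$
Condition on the slabs at distance more than $m$ from $j$, and let $\Pi$ be the corresponding law when the remaining noise is removed. It comes from a mixture of Gaussian bridges, so $\mathcal O(\Pi)$ obeys the bound in (A.8).

Restoring the noise gives $\nu_j(\mathcal I\times\mathbb R)=\Lambda_{\mathcal I}/\sum_{\mathcal I'}\Lambda_{\mathcal I'}$. The short-product bound gives $\|\Lambda_{\mathcal I}\|_2\le C\,\Pi(\mathcal I\times\mathbb R)$, and also $\sum_{\mathcal I'}\Lambda_{\mathcal I'}\ge\frac12$ w.o.p. This proves (A.8).

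*Exchange.* Inserting $\zeta_j$ multiplies each partition function by $1+\int\zeta_j\,d\nu_j$, where $\nu_j$ is independent of $\zeta_j$. Expand the test function to second order in these $k$ integrals. Since $\Phi$ is bounded, the cubic remainder bound holds for all their values.

The linear terms have mean zero. The quadratic terms for $\zeta_j$ and $\zeta_j'$ differ in mean by $O_\prec(\eta^{3/4}\mathbb E\mathcal O(\nu_j))$, summed over the $k$ pairs, by the covariance hypothesis and the finite range. By (A.7), the remainders obey the same bound. Summing (A.8) over $j$ gives a total error
$$O_\prec\big(\eta^{3/4}(Jm^{-1/2}+m^{1/2})\big)=O_\prec(\eta^{1/8}).\qquad∎$$

**Combining the steps.** Let $x=(0,w_0)$ and $y=(J\rho,w_J)$ be one pair of displaced endpoints, so that $|w_0|,|w_J|\le C\ell\sqrt L$. By Lemma A.8 at both ends, we may round $w_0,w_J$ to integers, and $Ne^{-D(a,b)}=Z(x,y)(1+O(\eta^2))$.

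*Geometry.* The geodesic from $x$ to $y$ stays within $C\ell\sqrt L$ of $\gamma$, and $|xy|=\tau L+O(\ell^2)$. Because $\gamma$ is uniquely minimising and has no conjugate points, a point at distance $s$ from that geodesic has excess at least $cs^2/L$.

A curve from $x$ to $y$ of length at most $|xy|+B$ therefore has $|w|\le C\sqrt{BL}$. Its Euclidean length in the chart is then at most $\tau L+CB$. So it moves by at most $C\sqrt{B\rho}$ in $w$ between consecutive lines $t=j\rho$, and all its steps between these lines are admissible.

A point $z$ on an intermediate line with $|w|\le B\sqrt L$ has excess $O_\prec(1/\eta)$. Hence the points of excess at most $B$ for $x,z$, or for $z,y$, have $|w|\prec\sqrt{L/\eta}$. Near such points on the lines adjacent to $z$, the gradients of the relevant distance functions are within $O_\prec(\sqrt{L/\eta}/\rho)=o(1/r_0)$ of $\pm e_1$. Thus Lemma A.9 applies to $x,z$ across the preceding line and to $z,y$ across the following line, whenever that line is intermediate. It applies likewise to $x,y$.

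*Reduction to a product.* Give a chain of integer points on successive lines the weight $\prod_jc_*Z(z_{j-1},z_j)$. Applying Lemma A.9 inductively from $x$ shows that the admissible chains ending at $z$ have total weight at most $2c_*Z(x,z)$.

Now expand $Z(x,y)$ line by line with Lemma A.9, and discard each chain at its first inadmissible step $z,z'$. The discarded weight is at most $CZ(x,z)Z(z,z')Z(z',y)$. This is negligible by (A.5) and the preceding geometry. Hence, w.o.p.,
$$c_*Z(x,y)=(1+O(\eta))\sum_{\text{admissible chains}}\ \prod_{j=1}^Jc_*Z(z_{j-1},z_j).\tag{A.9}$$

Rescale time by $h$ and the transverse coordinate by $\sqrt{\alpha h}$. For an admissible step with rescaled coordinates $a',b'$, expanding the length in Fermi coordinates gives
$$\alpha|z_{j-1}z_j|=\alpha\rho+S_{(j-1)\Delta,j\Delta}(a',b')+O_\prec(\sqrt h+1/\rho).$$
Here $S\prec1$, and $\mathfrak j((j-1)\Delta,j\Delta)=\Delta(1+O(\Delta^2))$. Lemmas A.7, A.10, A.11 and A.13 then yield
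$$c_*Z(z_{j-1},z_j)=(1+O_\prec(\eta^2))\sqrt{\alpha h}\,e^{-\alpha_n\rho}\,\mathsf k_j(a',b')\,(1+\zeta_j(a',b')).$$
We take $\zeta_j$ constant on grid cells, and zero on inadmissible steps. By Lemmas A.10 and A.13, $\zeta$ is a slab noise. In the rescaled variables its covariance is
$$\beta_n^2\iint\varphi\varphi'+O_\prec(\eta^{3/4}),\tag{A.10}$$
where $\varphi,\varphi'$ are the standard Brownian bridge densities for the two steps.

Chains with an inadmissible step contribute at most $e^{-cB^2}$ to $\mathbb E\mathcal Z[\zeta]$, by Gaussian tail bounds. The admissible chains contribute at least $e^{-C\ell^{13}}$ w.o.p., by (A.5) and (A.9). Therefore, w.o.p.,
$$\mathcal H_n(a,b)=\log\mathcal Z[\zeta](a,b)+O_\prec(\eta).\tag{A.11}$$

*The continuum slabs.* On admissible steps, let $1+\zeta_j'(a',b')$ be the conditional expectation of $\mathcal Z^{\beta_n}_{(j-1)\Delta,j\Delta}(a',b')/\mathsf k_j(a',b')$ given the noise within distance $2B\sqrt{\alpha\Delta}$ of $a'$. Put $\zeta_j'=0$ elsewhere.

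A bridge leaves this window with probability at most $e^{-cB^2}$. Telescoping over the slabs gives
$$\mathbb E\big|\mathcal Z[\zeta'](a,b)-\mathcal Z^{\beta_n}_{0,\tau}(a,b)\big|\le e^{-cB^2}.$$
Since $\beta_n\prec1$, the chaos bound of Section 3 and hypercontractivity show that $\zeta'$ is a slab noise, equal to its first chaos up to $O_\prec(\eta^{1/2})$ in $L^2$. Over one slab, curvature changes bridge variances by a factor $1+O(\Delta^2)$, and bridge means by $O_\prec(\Delta^{3/2})$ standard deviations. So $\zeta'$ also has covariance (A.10), and Lemma A.14 applies.

Used with a smooth step function, that lemma shows that $\mathcal Z[\zeta'](a,b)\ge e^{-B}$ outside an event of probability $O_\prec(\eta^{1/8})$. We may therefore replace $\log\mathcal Z[\zeta']$ by $\log\mathcal Z^{\beta_n}_{0,\tau}$. Used with $\Phi$, together with (A.11), it proves the theorem for the Poisson sample. The error is $O_\prec(\eta^{1/8})$, which is at most $Cn^{-c_0}$ for small $c_0$.

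*Fixed sample size.* The Poisson sample has exactly $n$ points with probability of order $n^{-1/2}$, so (A.11) remains true w.o.p. after conditioning on this event. The variables $\mathcal Z[\zeta]$ depend only on a tube that occupies a fraction $O_\prec(\sqrt h)$ of the surface. On that tube, the binomial and Poisson samples differ by $O_\prec(\sqrt h)$ in total variation. This completes the proof of Theorem 4.1. ∎
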